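# Noise Benefits in the Convergence Rate of Expectation-Maximization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Noisy Expectation-Maximization (NEM) theorem gives a positivity condition under which injected noise raises the average surrogate log-likelihood. It gives no convergence rate. This paper proves a noise benefit for the iterates themselves. Let $\lambda_1\ge\lambda_2$ be the two largest fractions of missing information. Noiseless EM converges at rate $\lambda_1$. A gain condition on the noise yields an explicit smaller rate with probability one and a matching drop in mean convergence time. Zero-mean Gaussian noise that reaches all parameters cuts this time to at most $4.08\ln(1/\epsilon)$ steps at small tolerance $\epsilon$. Even blind white Gaussian noise attains the rate $\max\{\lambda_2,\beta_G\lambda_1\}$ with $\beta_G\approx0.7824$ when feedback sets its level. A converse shows that this rate is optimal when the noise is uncorrelated across the slowest modes and optimal up to an explicit exponent otherwise.

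## 1 Preview of Results

The NEM theorem of Osoba, Mitaim, and Kosko is the main result of Osoba's dissertation [10, 12]. Its most general form [11] allows any mode $\phi$ of noise injection. It states that the positivity condition

$$\mathbb E_{Y,Z,N|\theta_*}\left[\ln\frac{f(\phi(Y,N),Z|\theta_k)}{f(Y,Z|\theta_k)}\right]\ge0$$

implies that the inequality

$$\mathbb E_N\big[Q_N(\theta_k|\theta_*)\big]\ \ge\ Q(\theta_k|\theta_*)\tag{1}$$

holds on average over the data. Both sides of (1) use the same estimate $\theta_k$. So (1) does not say how close the next estimate is to the limit $\theta_*$.

Theorem 3.1 below bounds the error of the noisy iterates. The next statement collects its main consequences and their converse. Section 2.2 gives the regularity assumptions. A smaller rate means faster convergence.

**Theorem [NEM Rates].** *Let $1>\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the EM rate matrix.*

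1. *Suppose the noise reaches the $q$ slowest modes. Then zero-mean Gaussian noise gives the rate $\max\{\lambda_{q+1},\beta_G\lambda_1\}$ from every start at which EM converges to $\theta_*$. A second-order correction keeps this rate and also gives (1) for all large $k$.*
2. *Blind white Gaussian noise with a scalar feedback level gives the rate $\max\{\lambda_2,\beta_G\lambda_1\}$.*
3. *No schedule of levels improves the rate in part 2 if the noise is uncorrelated across the slowest modes. No schedule improves the EM rate at all if $\lambda_1=\lambda_2$.*

Part 1 strengthens the conclusion of the NEM theorem. Parts 2 and 3 give a necessary and sufficient condition for a blind-noise benefit. They also address the questions in [10, 11] about the best noise level and noise shape.

Section 2 reviews earlier work and states the algorithm. Section 3 proves the rate theorem. Section 4 proves the converse. Section 5 shows that the EM step length alone can set the noise level. Section 6 treats sample size effects in a Gaussian mixture.

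## 2 Noise Benefits and the EM Rate

### 2.1 Earlier Work

Dempster, Laird, and Rubin [5] showed that the missing information fixes the local EM rate. Simulations in [10, 11] found that screened noise saves about $30\%$ of the EM steps in some Gaussian mixtures. Blind noise slowed convergence in [11]. Those simulations cooled the noise on a fixed polynomial schedule.

Stabilization by zero-mean noise is an old idea [2, 3, 8]. The use of a small power of the norm as a Lyapunov function comes from Khasminskii [8].

The closest result is the control capacity theorem of Ranade and Sahai [14]. They show that the best logarithmic decay of the scalar linear system $x_{k+1}=x_k+\zeta_ku_k$ is $\max_c\mathbb E[-\ln|1+c\zeta|]$. Our constant $-\ln\beta$ is their capacity. Lemma 4.1 extends their tail estimate to nonlinear vector maps. Arya, Chiu, and Ranade [4] treat vector systems in mean square when the controller sees the random direction. Our schedules never see the direction. The new parts here are the rate theorem for the nonlinear NEM iteration and the barrier at the second eigenvalue.

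Other methods speed up an iteration by changing its update rule. Put $\kappa_i=1/(1-\lambda_i)$. Momentum lowers the local step count of EM from order $\kappa_1$ to order $\sqrt{\kappa_1}$ [16]. Random step sizes do the same for gradient descent on separable convex functions [1]. Rare long steps can exploit a spectral gap [13]. Section 5 borrows that timing and replaces the long step with directionless noise. Aitken extrapolation with the full rate matrix [9] is locally faster than any rate below. Our optimality claims concern blind noise injection only.

### 2.2 Formulation

Fix the observed data $y$. Let $\phi(y,\nu)$ inject the noise value $\nu\in\mathbb R^n$ with $\phi(y,0)=y$. The NEM update of [10, 11] is

$$M(\theta,\nu)=\arg\max_{\theta'}Q_\nu(\theta'|\theta),\qquad Q_\nu(\theta'|\theta)=\mathbb E_{Z|y,\theta}\big[\ln f(\phi(y,\nu),Z|\theta')\big]$$

for $\theta\in\mathbb R^d$. Noiseless EM is $\bar\theta_{j+1}=M(\bar\theta_j,0)$. We make three assumptions.

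- **(A1)** $M(\theta_*,0)=\theta_*$ and $M$ is continuously differentiable near $(\theta_*,0)$. Write $J=\partial_\theta M$ and $B=\partial_\nu M$ at this point.
- **(A2)** $J$ is diagonalizable with eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$ and $\lambda_1>0$. Put $\lambda_{d+1}=0$.
- **(A3)** $|\bar\theta_j-\theta_*|=O(j^{-a})$ for some $a>0$.

These assumptions are standard at an interior local maximum. There $J=I_{\rm complete}^{-1}I_{\rm missing}$ [5]. We take $\lambda_1<1$ except in Sections 3.1 and 3.5. Then (A3) holds whenever EM converges to $\theta_*$.

Choose linear coordinates in which $J$ is diagonal. Let $|\cdot|$ be the Euclidean norm and put $e_k=\theta_k-\theta_*$. Let $b_i^T$ be row $i$ of $B$. Split $e=(x,w)$ into its first $q$ coordinates $x=[e]_q$ and the rest. Split $J$ likewise into diagonal blocks $\Lambda,\Lambda'$ and split $B$ into row blocks $B_q,B'$. The noise *reaches* the $q$ slowest modes if $B_q$ has rank $q$.

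The *rate* of a run is $\limsup_k|e_k|^{1/k}$. The *convergence time* $T_\epsilon$ is the last step with $|e_k|>\epsilon$. An algorithm *attains* $\rho\in(0,1)$ if

$$\limsup_{k\to\infty}|e_k|^{1/k}\le\rho\ \text{ almost surely}\qquad\text{and}\qquad\limsup_{\epsilon\to0}\frac{\mathbb E[T_\epsilon]}{\ln(1/\epsilon)}\le\frac1{\ln(1/\rho)}.$$

Noiseless EM has rate $\lambda_1$ unless it ends up on a manifold of lower dimension (Section 4).

Let $\mathbb E_k$ condition on the past before the draw of the noise $N_k$. The noise is *blind* if $N_k=\sigma_k\xi_k$. Here the scalar level $\sigma_k\ge0$ may depend on the data and the past. The vectors $\xi_k$ are i.i.d. and independent of the data and the past. They have a symmetric density bounded by $C(1+|\xi|)^{-n-2s}$ for some $s\in(0,1]$. So $\mathbb E|\xi|^s<\infty$. This covers Gaussian, uniform, and spherical stable noise. The letter $C$ denotes constants that may change from line to line.

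### 2.3 The Tethered NEM Algorithm

Unbounded noise can throw a run out of the basin of $\theta_*$. A slow noiseless run prevents this. Put $r_k=1/\ln(k+1)$ and define the anchor $a_k=\bar\theta_{\lceil\sqrt k\rceil}$.

**Algorithm 1.** Set $\theta_1=\bar\theta_0$. Repeat for $k=1,2,\dots$:

1. **E-Step:** Compute the posterior of $Z$ given $y$ and $\theta_k$. Put $\Delta_k=M(\theta_k,0)-\theta_k$.
2. **N-Step:** Draw $N_k$.
3. **M-Step:** Set $\theta_{k+1}=M(\theta_k,N_k)$ if $|N_k|\le r_k$ and this point exists and lies within $r_k$ of $a_k$. Otherwise *reset* to $\theta_{k+1}=a_k$.

The anchors add only $\lceil\sqrt k\rceil$ EM steps by step $k$. The test in the M-step forces $|e_k|\le o(1)$. Here and in Sections 3 and 5 the symbol $o(1)$ denotes a term bounded by a deterministic null sequence. So (A1) gives

$$\Delta_k=(J-I)e_k+o(1)|e_k|.\tag{2}$$

### 2.4 Intuition on the Rate Benefit

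Take one parameter and make the noise level proportional to the error. Then a noisy step multiplies the error by about $\lambda_1(1+c\zeta)$ for some zero-mean $\zeta$. The factor $1+c\zeta$ has mean one. But convergence time depends on the sum of the logarithms of these factors. And $\mathbb E\ln|1+c\zeta|$ is negative for small $c$ if $\zeta$ has finite variance.

This effect needs a single slow direction. The function $\ln|x|$ is concave on each half-line but subharmonic in two or more dimensions. That difference produces the barrier at $\lambda_2$.

## 3 NEM Rate Theorems

### 3.1 The NEM Rate Theorem

The noise in the next theorem can be biased or data-dependent or deterministic. Call a noise term $N'_k$ *negligible* if $\mathbb E_k|N'_k|^s\le o(1)|e_k|^s$ for some $s\in(0,1]$.

**Theorem 3.1 [NEM Rate Theorem].** *Fix $q$ with $\lambda_{q+1}<1$. Let $N_k=N_k^0+N'_k$ with $N'_k$ negligible. Suppose there are constants $s\in(0,1]$ and $C,K,\gamma>0$ such that for all large $k$ we have $\mathbb E_k|N_k^0|^s\le C|x_k|^s$ and the gain condition*

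$$\mathbb E_k\left[\min\left\{K,\ \ln\frac{\lambda_1|x_k|}{|\Lambda x_k+B_qN_k^0|}\right\}\right]\ge\gamma\qquad\text{if }x_k\ne0.\tag{3}$$

*Then Algorithm 1 attains $\rho=\max\{\lambda_{q+1},e^{-\gamma}\lambda_1\}$. It resets only finitely often with probability one.*

**Proof.** Jensen's inequality lets us use the same $s$ for both noise terms. Fix $\rho'\in(\rho,1)$. Suppose $x_k\neq0$ and put

$$U=\frac{|\Lambda x_k+B_qN_k^0|}{\lambda_1|x_k|},\qquad G=\min\{K,-\ln U\}.$$

The moment bound gives $\mathbb E_kU^s\le C$. So $\mathbb E_ke^{s|G|}\le e^{sK}+C$. Now use $U\le e^{-G}$ and $e^t\le1+t+t^2e^{|t|}$. Then for $0<p\le s/2$

$$\mathbb E_kU^p\le1-p\gamma+Cp^2\le e^{p(-\gamma+Cp)}\tag{4}$$

with $C$ independent of $p$ and $k$. Fix $p$ so small that $\rho_1=\lambda_1e^{-\gamma+Cp}<\rho'$. Then

$$\mathbb E_k|\Lambda x_k+B_qN_k^0|^p\le\rho_1^p|x_k|^p,\qquad \mathbb E_k|\Lambda'w_k+B'N_k^0|^p\le\lambda_{q+1}^p|w_k|^p+C|x_k|^p.$$

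Both bounds also hold if $x_k=0$ because then $N_k^0=0$.

Put $V(e)=|x|^p+\omega|w|^p$ with $\omega>0$ so small that $\rho_1^p+C\omega\le\rho'^p$. The function $V$ is subadditive and $N'_k$ is negligible. So

$$\mathbb E_kV(Je_k+BN_k)\le(\rho'^p+o(1))V(e_k).$$

Lemma 3.1 below shows that the algorithm attains $\rho'$ with finitely many resets. Let $\rho'$ decrease to $\rho$. ∎

**Lemma 3.1 [Drift Lemma].** *Let $0<p\le1$ and $0<\rho<1$. Let the functions $V_k$ be subadditive with $C^{-1}|e|^p\le V_k(e)\le C|e|^p$. Suppose that for all large $k$*

$$\mathbb E_k|N_k|^p\le C|e_k|^p\qquad\text{and}\qquad\mathbb E_kV_{k+1}(Je_k+BN_k)\le(\rho^p+o(1))V_k(e_k).$$

*Then Algorithm 1 attains $\rho$ and almost surely resets only finitely often.*

**Proof.** Take $k$ large. If $|N_k|\le r_k$ then (A1) gives

$$M(\theta_k,N_k)-\theta_*=Je_k+BN_k+o(1)(|e_k|+|N_k|).$$

So the steps without a reset contribute at most $(\rho^p+o(1))V_k(e_k)$ to $\mathbb E_kV_{k+1}(e_{k+1})$.

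Assumption (A3) gives $|a_k-\theta_*|=o(1)r_k$. So a reset requires $|N_k|>r_k$ or $|M(\theta_k,N_k)-\theta_*|>r_k/2$. Either event forces $|e_k|+|N_k|\ge r_k/C$. Markov's inequality gives

$$P_k(\text{reset})\le C|e_k|^p/r_k^p.\tag{5}$$

Thus resets contribute at most $C|a_k-\theta_*|^p|e_k|^p/r_k^p=o(1)V_k(e_k)$. Add the two contributions and iterate. Then $\mathbb E|e_k|^p\le C\rho'^{pk}$ for each fixed $\rho'\in(\rho,1)$.

Markov's inequality and the Borel–Cantelli lemma now give the almost-sure rate. They give finitely many resets by (5). A union bound gives $P(T_\epsilon\ge k)\le\min\{1,C\rho'^{pk}\epsilon^{-p}\}$. Summing over $k$ gives $\mathbb E[T_\epsilon]\le\ln(1/\epsilon)/\ln(1/\rho')+C$ for $\epsilon<1$. ∎

### 3.2 The Effect of Noise Shape

Let $\zeta$ be a symmetric scalar random variable with a bounded density and a finite moment of some positive order. Define

$$\beta(c)=\exp\mathbb E\ln|1+c\zeta|,\qquad\beta=\inf_{c\ge0}\beta(c).$$

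**Proposition 3.1 [Noise Shape].**

*(a) Standard normal noise has $\beta=\beta_G\approx0.7824$ at $c=c_G\approx0.7652$. The function $\beta(c)$ strictly decreases on $[0,c_G]$.*

*(b) Uniform noise has the smallest $\beta$ among symmetric unimodal laws. Its value is about $0.6627$.*

*(c) Symmetric $\alpha$-stable noise has $\beta<1$ if and only if $\alpha>1$.*

**Proof.** (a) Let $D(t)=e^{-t^2}\int_0^te^{u^2}du$ be Dawson's function. The Hilbert transform of the normal density gives $\frac{d}{dt}\mathbb E\ln|\sqrt2\,t+\zeta|=2D(t)$. Also $\mathbb E\ln|\zeta|=-(\gamma_E+\ln2)/2$ with Euler's constant $\gamma_E$. Put $t=1/(\sqrt2c)$. Then

$$\ln\beta(c)=-\frac{\gamma_E+\ln2}{2}-\ln(\sqrt2\,t)+2\int_0^tD(u)\,du.$$

The derivative in $t$ is $2D(t)-1/t=-D'(t)/t$. The function $D$ rises to a single maximum at $t\approx0.92414$ and then falls. There $\ln\beta(c)\approx-0.24536$.

(b) The uniform law on $[-1,1]$ has $\ln\beta(c)=\psi(c)=\frac1{2c}\int_0^c\ln|1-t^2|\,dt$. Integration gives

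$$c\psi'(c)=\tfrac12\ln|1-c^2|-\psi(c)=1-\frac1{2c}\ln\frac{c+1}{|c-1|}.$$

This changes sign only at the root $c\approx1.19968$ of $c=\coth c$. There $e^{\psi}=\sqrt{c^2-1}\approx0.6627$. Khinchin's theorem states that every symmetric unimodal law is a scale mixture of centered uniform laws [6]. So its $\ln\beta(c)$ is an average of values of $\psi$.

(c) Cauchy noise has $\beta(c)=\sqrt{1+c^2}\ge1$. A symmetric stable law with $\alpha<1$ is a scale mixture of Cauchy laws [6]. So $\beta=1$ if $\alpha\le1$.

Let $1<\alpha<2$. The stable density is at most $C|z|^{-1-\alpha}$ and is asymptotic to $A|z|^{-1-\alpha}$ with $A>0$. Dominated convergence gives

$$\lim_{c\to0}c^{-\alpha}\ln\beta(c)=A\int_0^\infty\frac{\ln|1-t^2|}{t^{1+\alpha}}\,dt=\frac{A\pi}{\alpha}\cot\frac{\pi\alpha}2<0.$$

Part (a) covers $\alpha=2$. ∎

### 3.3 NEM with Gaussian Noise and Blind Noise

**Corollary 3.1 [Gaussian Noise Benefit].** *Suppose the noise reaches the $q$ slowest modes. Let $B_q^+$ be the pseudo-inverse of $B_q$ and let the $\zeta_k$ be i.i.d. standard normal. Then the noise*

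$$N_k=c_G\,\zeta_k\,B_q^+\Lambda(I-\Lambda)^{-1}[\Delta_k]_q$$

*attains $\max\{\lambda_{q+1},\beta_G\lambda_1\}$.*

**Proof.** Equation (2) shows that $N_k$ differs from $N_k^0=-c_G\zeta_kB_q^+\Lambda x_k$ by a negligible term. Also $\Lambda x_k+B_qN_k^0=(1-c_G\zeta_k)\Lambda x_k$. So the left side of (3) is at least $\mathbb E\min\{K,-\ln|1-c_G\zeta_k|\}$. This tends to $-\ln\beta_G$ as $K\to\infty$. Apply Theorem 3.1. ∎

Taking $q$ equal to the multiplicity of $\lambda_1$ gives a strict benefit in every model where the noise reaches the slowest eigenspace. Taking $q=d$ gives $\mathbb E[T_\epsilon]\le4.08\ln(1/\epsilon)$ for small $\epsilon$. Noiseless EM needs about $\kappa_1\ln(1/\epsilon)$ steps when $\lambda_1$ is near one. So the speed-up factor is unbounded.

The next corollary uses $\beta(c)$ for the projection $\zeta=b_1^T\xi/|b_1|$ of blind noise.

**Corollary 3.2 [Blind Noise Benefit].** *Suppose $b_1\ne0$ and $\beta(c)<1$. Then blind noise with level*

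$$\sigma_k=\frac{c\,\lambda_1}{(1-\lambda_1)|b_1|}\,\big|[\Delta_k]_1\big|$$

*attains $\max\{\lambda_2,\beta(c)\lambda_1\}$.*

**Proof.** Take $q=1$ and $N_k^0=c\lambda_1|x_k|\xi_k/|b_1|$. The remainder is negligible by (2). Then $\lambda_1x_k+b_1^TN_k^0=\lambda_1x_k(1\pm c\zeta_k)$. The sign does not matter because $\zeta_k$ is symmetric. Let $K\to\infty$ as before. ∎

These rules need no advance knowledge of $\theta_*$. Both formulas are invariant under a change of basis among the $q$ slowest modes. So they depend continuously on $(J,B)$ when $\lambda_q>\lambda_{q+1}$. Using the derivatives of $M$ at $(a_k,0)$ then changes the noise by a negligible term.

### 3.4 Relation to the NEM Positivity Condition

**Corollary 3.3 [Rate Benefit with or without Positivity].** *Suppose $\ell(\theta,\nu)=Q_\nu(\theta|\theta_*)$ is twice continuously differentiable near $(\theta_*,0)$ and $v=\nabla_\nu\ell(\theta_*,0)\ne0$. Let $N_k$ be the Gaussian noise of Corollary 3.1 or 3.2. Then there are $A,r>0$ such that both noises*

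$$N_k^\pm=\tilde N_k\pm A|\tilde N_k|^2v,\qquad\tilde N_k=N_k\mathbf 1\{|N_k|\le r\},$$

*attain the rate in that corollary. For all large $k$ they satisfy*

$$\pm\,\mathbb E_k\big[Q_{N_k^\pm}(\theta_k|\theta_*)-Q(\theta_k|\theta_*)\big]\ge\mathbb E_k|\tilde N_k|^2.$$

**Proof.** Let $H\ge1$ bound the Hessian of $\ell$ in $\nu$ near $(\theta_*,0)$. Put $A=8H/|v|^2$. Take $r$ so small that $Ar|v|\le1$ and the Hessian bound holds for $|\nu|\le2r$. Then $|N_k^\pm|\le2|\tilde N_k|$.

Symmetry gives $\mathbb E_k\tilde N_k=0$. Also $v^T\nabla_\nu\ell(\theta_k,0)\ge|v|^2/2$ for large $k$. So Taylor's theorem bounds the left side below by $(4H-2H)\mathbb E_k|\tilde N_k|^2$.

Finally $|N_k^\pm-N_k|\le C|N_k|^2$ and $\mathbb E_k|N_k|^2\le C|e_k|^2$. So the change in the noise is negligible. ∎

Thus $N_k^+$ gives the NEM benefit (1) at the observed data together with the faster rate. The noise $N_k^-$ gives the same rate while it violates (1).

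### 3.5 NEM at a Degenerate Maximum

Theorem 3.1 allows $\lambda_1=1$. So noise can turn polynomial convergence into geometric convergence.

Consider the location of a standard Cauchy density with data $y=(-1,1)$ and additive noise. The usual normal scale-mixture model gives

$$M(\theta,\nu)=\frac{\sum_i\pi_i(y_i+\nu_i)}{\sum_i\pi_i},\qquad\pi_i=\frac1{1+(y_i-\theta)^2}.$$

**Corollary 3.4 [Exponential Noise Benefit].** *Noiseless EM in this model has $T_\epsilon\sim\epsilon^{-2}$ from every nonzero start. Blind standard Gaussian noise with $\sigma_k=\sqrt2\,c_G|2\Delta_k|^{1/3}$ gives $\mathbb E[T_\epsilon]\le4.08\ln(1/\epsilon)$ for small $\epsilon$.*

**Proof.** Here $M(\theta,0)=2\theta/(2+\theta^2)$ and $\theta_*=0$. So $\bar\theta_{j+1}^{-2}=\bar\theta_j^{-2}+1+\bar\theta_j^2/4$. Thus $|\bar\theta_j|\sim j^{-1/2}$ and (A3) holds. Also $\lambda_1=1$ and $|b_1|=1/\sqrt2$ and $\Delta_k=-\theta_k^3/(2+\theta_k^2)$. So $\sigma_k=(c_G/|b_1|+o(1))|e_k|$. The proof of Corollary 3.2 now gives the rate $\beta_G$. ∎

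## 4 The Limits of Blind Noise

Now let $\sigma_k$ be any schedule that depends on the past. It may use full knowledge of the model and of $\theta_*$.

Call a run *exceptional* if it is noiseless from some step on and yet has rate below $\lambda_1$. Call a run *proper* if it is not exceptional and if $\theta_k\to\theta_*$ and $N_k\to0$ and $\theta_{k+1}=M(\theta_k,N_k)$ for all large $k$. The last three conditions hold for convergent cooled NEM runs. They also hold for Algorithm 1 with finitely many resets.

We use the strong stable manifold theorem [7, Theorem 5.1] in the following form. Suppose $\lambda_q>\lambda_{q+1}$. Then there is a $C^1$ function $h$ with $h(0)=0$ and $Dh(0)=0$ such that $M(\cdot,0)$ maps the points of $W=\{x=h(w)\}$ near $\theta_*$ into $W$. We put $W=\{\theta_*\}$ and $h=0$ if $q=d$.

**Theorem 4.1 [Blind Noise Converse].** *The following bounds hold for almost every proper run under every schedule.*

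*(a) Suppose $\lambda_1>\lambda_2$ and $b_1\ne0$. Then $\liminf_k|e_k|^{1/k}\ge\beta\lambda_1$.*

*(b) Suppose $\lambda_2>0$ and $\xi$ is spherically symmetric. Let $q\ge2$ count the eigenvalues that are at least $\lambda_2$. Suppose the noise reaches these $q$ modes. Then*

$$\liminf_k|e_k|^{1/k}\ge\lambda_1\left(\frac{\lambda_2}{\lambda_1}\right)^{\chi},\qquad\chi=\frac{|b_1|}{\operatorname{dist}\big(b_1,\operatorname{span}\{b_2,\dots,b_q\}\big)}.$$

The constant $\chi\ge1$ equals one exactly when $b_1$ is orthogonal to $b_2,\dots,b_q$. White noise in the first mode is then uncorrelated with the noise in the others.

**Proof.** Take $q=1$ in case (a). Both cases have $\lambda_q>\lambda_{q+1}$. Put

$$\Sigma=B_qB_q^T,\qquad\Pi=\Sigma^{-1/2}B_q,\qquad\tilde\Lambda=\Sigma^{-1/2}\Lambda\Sigma^{1/2},\qquad\mu=1/|\tilde\Lambda^{-1}|.$$

The matrix $\Pi$ has orthonormal rows. Define $X(\theta)=\Sigma^{-1/2}(x-h(w))$ and $F(\theta,\nu)=X(M(\theta,\nu))$. Write $X_k=X(\theta_k)$.

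*Step 1: Local estimates.* Fix $\eta>0$. Take $K$ and $\delta$ from Lemma 4.1(iii) below with $\delta<\min\{\eta,\mu\}$.

The map $F$ is $C^1$. It has $\partial_xF=\Sigma^{-1/2}\Lambda$ and $\partial_\nu F=\Pi$ at $(\theta_*,0)$. Also $F(\cdot,0)$ vanishes on $W$ near $\theta_*$. Integrate $\partial_xF$ along the segment from $(h(w),w)$ to $(x,w)$. This gives $r>0$ such that

$$|F(\theta,0)|\ge(\mu-\delta)|X(\theta)|\qquad\text{if }|\theta-\theta_*|\le r.\tag{6}$$

Shrink $r$ so that for these $\theta$ and for $|\nu|\le r$

$$F(\theta,\nu)=F(\theta,0)+\Pi\nu+\Psi_\theta(\nu)$$

where $\Psi_\theta$ is $\delta$-Lipschitz and $\Psi_\theta(0)=0$. Extend $\Psi_\theta$ to $\mathbb R^n$ by composing it with the projection onto the ball $|\nu|\le r$. Then $\xi\mapsto\Psi_\theta(\sigma\xi)/\sigma$ is $\delta$-Lipschitz for every $\sigma>0$.

*Step 2: Proper runs leave $W$.* Suppose a convergent run has $X_k=0$ and $\sigma_k=0$ for all large $k$. Then $x_k=o(|w_k|)$ and $w_{k+1}=\Lambda'w_k+o(|w_k|)$. Its rate is at most $\lambda_{q+1}<\lambda_1$. So it is exceptional.

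Thus a proper run has arbitrarily late steps with $X_k\ne0$ or $\sigma_k>0$. Each late step of this kind gives $X_{k+1}\ne0$ almost surely. This follows from (6) if $\sigma_k=0$ and from Lemma 4.1(i) if $\sigma_k>0$. So $X_k\ne0$ for all large $k$.

*Step 3: The martingale bound.* Define

$$H_k=\ln\min\left\{K,\ \frac{|F(\theta_k,0)+\Pi N_k+\Psi_{\theta_k}(N_k)|}{|F(\theta_k,0)|}\right\}$$

if $|e_k|\le r$ and $X_k\ne0$. Put $H_k=0$ otherwise. Lemma 4.1 gives $\mathbb E_kH_k\ge\ln\beta_\Pi-\eta$ and $\mathbb E_kH_k^2\le C$. The strong law for martingale differences gives

$$\liminf_k\frac1k\sum_{j\le k}H_j\ge\ln\beta_\Pi-\eta\quad\text{almost surely.}$$

Almost every proper run has $\ln|X_{k+1}|\ge\ln|X_k|+\ln(\mu-\delta)+H_k$ for all large $k$. Also $|X_k|\le C|e_k|$. Let $\eta\to0$ along a sequence. Then $\liminf_k|e_k|^{1/k}\ge\mu\beta_\Pi$.

*Step 4: The constants.* Case (a) has $\mu=\lambda_1$ and $\beta_\Pi=\beta$.

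In case (b) the vector $\Pi\xi$ is spherically symmetric in $\mathbb R^q$. The function $\ln|\cdot|$ is subharmonic there because $q\ge2$. So $\mathbb E\ln|u+c\Pi\xi|\ge0$ for every unit vector $u$. Thus $\beta_\Pi=1$.

Next write $\tilde\Lambda=\lambda_1P+\lambda_2(I-P)$ where $P=\Sigma^{-1/2}\operatorname{diag}(1,0,\dots,0)\Sigma^{1/2}$. This rank-one projection has $|P|^2=(\Sigma^{-1})_{11}\Sigma_{11}=\chi^2$. Every projection other than $0$ and $I$ satisfies $|I-P|=|P|$ [15]. Put $t=\ln(\lambda_1/\lambda_2)$. Then

$$|\tilde\Lambda^{-1}|=\lambda_1^{-1}\big|e^{t(I-P)}\big|\le\lambda_1^{-1}e^{t\chi}.$$

So $\mu\ge\lambda_1(\lambda_2/\lambda_1)^\chi$. ∎

**Lemma 4.1 [Small-Ball Lemma].** *Let the $q\times n$ matrix $\Pi$ have orthonormal rows. Put*

$$\beta_\Pi=\inf_{|u|=1,\ c\ge0}\exp\mathbb E\ln|u+c\Pi\xi|\ \le1.$$

*Let $\Psi:\mathbb R^n\to\mathbb R^q$ be $\delta$-Lipschitz with $\delta\le1/2$ and $\Psi(0)=0$. Put $U=|u+c\Pi\xi+c\Psi(\xi)|$. The following bounds are uniform in $u$, $c$, and $\Psi$.*

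*(i) $P(U\le t)\le Ct/c$ for every $u$ and $c>0$.*

*(ii) $P(U\le t)\le Ct^{s/2}$ if $|u|=1$.*

*(iii) For each $\eta>0$ there are $K\ge1$ and $\delta\in(0,1/2]$ such that $\mathbb E\ln\min\{K,U\}\ge\ln\beta_\Pi-\eta$ if $|u|=1$.*

**Proof.** (i) Rotate so that $\xi=(\xi',\xi'')$ with $\xi'=\Pi\xi$. Fix $\xi''$. Any two values of $\xi'$ with $U\le t$ lie within $4t/c$ of each other. The density is at most $C(1+|\xi''|)^{-n-2s}$ and this bound is integrable in $\xi''$. So the probability is at most $\min\{1,C(t/c)^q\}\le Ct/c$.

(ii) We may take $t\le1/2$. Then $U\le t$ forces $c|\xi|\ge1/3$. This event has probability at most $Cc^s$. Use this bound if $c\le\sqrt t$ and use (i) otherwise.

(iii) Suppose the claim fails. Then it fails along a sequence with $K_j\to\infty$ and $\delta_j\to0$. Pass to a subsequence with $u_j\to u$ and $c_j\to c\in[0,\infty]$. Then $\min\{K_j,U_j\}$ tends almost surely to $|u+c\Pi\xi|$ if $c<\infty$ and to infinity otherwise. Part (ii) makes the negative parts of the logarithms uniformly integrable. So Fatou's lemma gives $\liminf_j\mathbb E\ln\min\{K_j,U_j\}\ge\ln\beta_\Pi$. This is a contradiction. ∎

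The derivation of (6) also applies to noiseless EM with $\Sigma$ replaced by $I$ and with $q$ equal to the multiplicity of $\lambda_1$. Then $\mu=\lambda_1$. So every convergent exceptional run ends up on a manifold $W$ of lower dimension.

### 4.1 The Optimal Blind Noise Level

**Corollary 4.1 [Optimal Blind Gaussian Noise].** *Let $\xi$ be standard Gaussian. Suppose the rows $b_i$ with $\lambda_i\ge\lambda_2$ and $\lambda_i>0$ are linearly independent. Then Corollary 3.2 attains $\rho_*=\max\{\lambda_2,\beta_G\lambda_1\}$. This is below $\lambda_1$ if $\lambda_1>\lambda_2$. Under every schedule almost every proper run has rate at least*

- *$\rho_*$ if $\chi=1$ or $\lambda_2\le\beta_G\lambda_1$,*
- *$\lambda_1$ if $\lambda_1=\lambda_2$,*
- *$\rho_*^\chi$ in the remaining cases.*

**Proof.** Use Theorem 4.1(a) if $\lambda_2\le\beta_G\lambda_1$. Otherwise $\rho_*=\lambda_2$ and Theorem 4.1(b) applies. Its bound equals $\lambda_2$ if $\chi=1$ or $\lambda_1=\lambda_2$. It is always at least $\lambda_2^\chi$. ∎

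So apart from exceptional runs blind Gaussian noise can improve the EM rate if and only if the top eigenvalue is simple. The step count of Corollary 3.2 is within the factor $\chi$ of the best possible.

### 4.2 Polynomial Cooling

**Corollary 4.2 [Polynomial Cooling Loses the Geometric Rate].** *Suppose $b_1\ne0$ and $\sigma_k=\sigma k^{-\tau}$ with $\sigma,\tau>0$. Then almost every proper run has rate one.*

**Proof.** Apply Lemma 4.1(i) to the first coordinate of $M(\theta_k,\cdot)-\theta_*$ as in Step 1 above. The event that $|e_k|\le r$ and $|N_k|\le r$ and $|M(\theta_k,N_k)-\theta_*|\le\sigma_kk^{-2}$ has probability at most $Ck^{-2}$. So Borel–Cantelli gives $|e_{k+1}|>\sigma k^{-\tau-2}$ for all large $k$. ∎

The same proof applies to the map $M(\theta,\nu+A|\nu|^2v)$ because it has the same $J$ and $B$. For bounded $\xi$ the corrected noise satisfies (1) at all late steps of a convergent run by the Taylor estimate in Corollary 3.3. So (1) is neither necessary nor sufficient for a rate benefit. This does not conflict with the early-step gains in the simulations of [10].

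## 5 Cooling by Step Length

The next schedules read only one number from the run. Part (a) needs no eigenvalue or eigenvector.

**Theorem 5.1 [Step-Length Noise Benefit].** *Suppose $\lambda_1>\lambda_2$ and $b_1\ne0$.*

*(a) Let the blind noise have finite variance and let $\|\cdot\|$ be any norm. Then there are $A,c_0>0$ such that $\sigma_k=c\|\Delta_k\|$ attains $\lambda_1-Ac^2$ for every $c\in(0,c_0]$.*

*(b) Let $\xi$ be standard Gaussian and put $L=\|B\|_F/|b_1|$. Take $c\in[3/8,3/4]$ and an integer $m\ge C_0\kappa_2\ln(2\kappa_1L)$. Put $\sigma_k=c\lambda_1\kappa_1|\Delta_k|/|b_1|$ if $m$ divides $k$ and $\sigma_k=0$ otherwise. Then Algorithm 1 attains $e^{-1/(C_0m)}$. Here $C_0$ is an absolute constant.*

**Proof.** Take $q=1$. Equation (2) lets us replace $\Delta_k$ with $(J-I)e_k$ when we check Lemma 3.1. Write $(x',w')=Je+\sigma B\xi$.

(a) Put $V(e)=(x^2+\omega|w|^2)^{1/4}$. This is the square root of a norm and so it is subadditive. Its Hessian at $(1,0)$ is $\operatorname{diag}(-\tfrac14,\tfrac\omega2I)$. Fix $\omega>0$ so small that $\mathbb E[(B\xi)^T\nabla^2V\,B\xi]<0$ there.

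Homogeneity lets us assume $V(e)=1$. Then $\sigma$ lies between two positive multiples of $c$. Continuity and homogeneity give $w_0>0$ such that the same expectation at $Je$ stays below a negative constant if $|w|\le w_0$.

For these $e$ the second-order Taylor remainder of $V$ at $Je$ with increment $u$ is at most $C|u|^2$. It is uniformly $o(|u|^2)$ as $u\to0$. So dominated convergence makes its mean $o(c^2)$. The linear term has mean zero. Thus for some $A'>0$ and all small $c$

$$\mathbb EV(x',w')\le V(Je)-A'c^2\le\lambda_1^{1/2}-A'c^2.$$

Now let $|w|>w_0$. Then $V(Je)^4\le\lambda_1^2-\omega(\lambda_1^2-\lambda_2^2)w_0^2$. The noise adds at most $C\sqrt c$ to the mean of $V$. So the bound $\lambda_1^{1/2}-A'c^2$ again holds for small $c$. Apply Lemma 3.1 with $p=1/2$.

(b) Proposition 3.1(a) and the expansion in (4) give absolute constants $p,\vartheta\in(0,1)$ with $\mathbb E|1+c\zeta|^p\le\vartheta$ for all $c\in[3/8,3/4]$.

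A noisy step has $\sigma|b_1|=c\lambda_1|x|+u$ with $0\le u\le\kappa_1|w|$. Also $\mathbb E|\zeta|\le1$ and $\mathbb E|B'\xi|\le L|b_1|$. So

$$\mathbb E|x'|^p\le\vartheta|x|^p+\kappa_1^p|w|^p,\qquad\mathbb E|w'|^p\le L^p\big(|x|^p+2\kappa_1^p|w|^p\big).$$

Put $\vartheta_1=(1+\vartheta)/2$. Define for $1\le i\le m$

$$\omega_i=4\kappa_1^pe^{-p(m-i)/\kappa_2},\qquad V_i(e)=\vartheta_1^{(i-m)/m}\big(|x|^p+\omega_i|w|^p\big).$$

Extend $V_i$ periodically in $i$. The bound $\lambda_2\le e^{-1/\kappa_2}$ gives $V_{i+1}(Je)\le\vartheta_1^{1/m}V_i(e)$ at the noiseless steps $1\le i<m$.

A large enough $C_0$ gives $\omega_1L^p\le(1-\vartheta)/2$. Then a noisy step satisfies

$$\mathbb E\big[|x'|^p+\omega_1|w'|^p\big]\le\vartheta_1|x|^p+2\kappa_1^p|w|^p\le\vartheta_1V_m(e).$$

So $\mathbb EV_{m+1}(x',w')\le\vartheta_1^{1/m}V_m(e)$. Lemma 3.1 gives the rate $\vartheta_1^{1/(pm)}$. Enlarge $C_0$ if needed. ∎

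Part (b) replaces the factor $\kappa_1$ in the EM step count with a constant times $\kappa_2\ln(2\kappa_1L)$. This grows only logarithmically in $\kappa_1$ when $\kappa_2$ and $L$ stay bounded.

## 6 Sample Size Effects in a Gaussian Mixture

Consider $S$ samples from the mixture $\frac12\mathcal N(\theta,I)+\frac12\mathcal N(-\theta,I)$ in $\mathbb R^d$. Add blind white Gaussian noise to the samples. Then

$$M(\theta,\nu)=\frac1S\sum_{i=1}^S\tanh(\theta^Ty_i)(y_i+\nu_i).$$

**Corollary 6.1 [Exact Rate and Sample Size Effect].** *Let $\theta_*\ne0$ be an EM limit with $\lambda_1<1$. Then the optimal blind-noise rate is exactly $\rho_*=\max\{\lambda_2,\beta_G\lambda_1\}$.*

*Suppose also that the samples are i.i.d. with true parameter $\theta^\circ\ne0$ and that $\theta_*\to\pm\theta^\circ$ almost surely as $S\to\infty$. Then the optimal speed-up factor $\ln\rho_*/\ln\lambda_1$ tends almost surely to one if $d\ge3$. It tends to a limit greater than one if $d\le2$.*

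**Proof.** Differentiation gives

$$J=\frac1S\sum_i\operatorname{sech}^2(\theta_*^Ty_i)\,y_iy_i^T,\qquad BB^T=\frac1{S^2}\sum_i\tanh^2(\theta_*^Ty_i)\,I.$$

The matrix $J$ is symmetric. The matrix $BB^T$ is a positive multiple of $I$ because $\theta_*=M(\theta_*,0)\ne0$. So the rows $b_i$ are nonzero and orthogonal in an orthonormal eigenbasis of $J$. Corollary 4.1 gives the first claim.

The summands of $J$ are Lipschitz in $\theta_*$ with the integrable constant $|y_i|^3$. So the strong law gives $J\to\mathbb E[\operatorname{sech}^2(Y^T\theta^\circ)YY^T]$. Put $t=|\theta^\circ|$ and let $Y_1$ be the coordinate of $Y$ along $\theta^\circ$. The limit has the eigenvalue $\lambda_\perp=\mathbb E\operatorname{sech}^2(tY_1)\in(0,1)$ with multiplicity $d-1$. Its other eigenvalue is $\lambda_\parallel=\mathbb E[Y_1^2\operatorname{sech}^2(tY_1)]>0$.

The density of $Y_1$ is $e^{-t^2/2}\cosh(ty)$ times the standard normal density. So for standard normal $\zeta$

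$$\lambda_\parallel-\lambda_\perp=e^{-t^2/2}\operatorname{Cov}\big(\zeta^2,\operatorname{sech}(t\zeta)\big)<0$$

because one function increases in $|\zeta|$ and the other decreases. Thus $\lambda_1$ and $\lambda_2$ have the same limit exactly when $d\ge3$. ∎

Osoba [10] observed that the benefit of independent noise fades as the sample grows. Corollary 6.1 proves such an effect for the convergence rate in three or more dimensions. It also shows that the benefit persists in one and two dimensions.

## 7 Conclusion

Injected noise can lower the geometric rate of EM and its mean convergence time. The gain condition (3) gives the size of this benefit. Blind Gaussian noise suffices exactly when the slowest mode is simple. Its best rate is $\max\{\lambda_2,\beta_G\lambda_1\}$ when the slowest modes receive uncorrelated noise.

The results have three limits. They need a smooth update map and noise that reaches the slow modes. They are asymptotic in the tolerance and do not bound the early transient. And the exact optimal rate for correlated modes remains open when $\beta_G\lambda_1<\lambda_2<\lambda_1$. It lies between $\lambda_1(\lambda_2/\lambda_1)^\chi$ and $\lambda_2$.
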